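# A DIRECT PROOF OF THE LIMIT LAW FOR THE GLOBAL DEVIATION OF SMOOTHED FAILURE RATE ESTIMATES

Claude

*Autonomous unpublished manuscript*

Sethuraman and Singpurwalla (1981) found a double exponential limit law for the global deviation of the smoothed naive estimate of a failure rate. We prove this law, with corrected centering constants, under their conditions on the window and the distribution. The proof uses neither a strong approximation nor the extreme value theory of Gaussian processes. The bandwidth must satisfy $b_n\to0$ and $nb_n/(\log n)^3\to\infty$. The original argument also needs the last condition, and we show that the conclusion fails when $nb_n$ is a constant multiple of $(\log n)^3$.

*Key words and phrases.* Failure rate, global deviation, uniform confidence bands, Poisson process, change of measure.

**1. Introduction and summary.** Consider independent lifetimes $X_1,X_2,\dots$ with distribution function $F$, $F(0)=0$, and density $f$. Write $\bar F=1-F$, $H=-\log\bar F$ for the hazard function, and $r=f/\bar F$ for the failure rate. The first $n$ lifetimes have order statistics $0=X_{(0)}<X_{(1)}<\dots<X_{(n)}$, empirical distribution function $F_n$, and sample hazard function $H_n=-\log \bar F_n$, where $\bar F_n=1-F_n$. The naive estimate $r_n$ of Grenander (1956) equals $[(n-i+1)(X_{(i)}-X_{(i-1)})]^{-1}$ on $[X_{(i-1)},X_{(i)})$ and vanishes from $X_{(n)}$ on. Put $R_n(x)=\int_0^xr_n(y)\,dy$.

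Sethuraman and Singpurwalla (1981, Theorems 2.3 and 2.4) obtained the limit law of the global deviation for a smoothed version of $r_n$, and for an estimate of Rice and Rosenblatt (1976) based on $H_n$. Their proof rests on two substantial results. The theorem of Komlós, Major and Tusnády (1975) replaces the estimate by a Gaussian process, and Appendix A of Bickel and Rosenblatt (1973) gives the law of the maximum of that process. Our aim is to do without both.

In Section 2, crude counting replaces the estimate by a moving average of a Poisson process (Theorem 2.1). The main step is to weight the probability measure so that a single Fourier integral, (2.9), describes this average near a high level (Theorem 2.2). That integral gives the local limit and also every bound needed to use it. We then sum over the place where the level is first crossed (Theorem 2.3). The limit law and the confidence bands follow from independence (Theorems 2.4 and 2.5). Continuous and discontinuous windows are treated together. Section 3, which is not needed for the proof, examines the bandwidth condition.

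We take for granted only the exponential formula for a Poisson process, the basic facts on weak convergence, the bound $\sup|F_n-F|=O_P(n^{-1/2})$, and elementary properties of Brownian motion with drift.

Gaussian approximation has remained the usual route to such theorems; see Giné, Koltchinskii and Sakhanenko (2004). Dębicki, Hashorva and Rolski (2026) give a recent account of the double sum method for the Gaussian step. The work closest to ours is that of Siegmund and Yakir (2000) and Nardi, Siegmund and Yakir (2008), who follow an exponential change of measure by a local limit theorem, and that of Chan and Lai (2006), who treat asymptotically Gaussian fields through moderate deviation estimates. Here no separate local limit or moderate deviation theorem is needed, because the change of measure contains a positive factor whose Fourier transform has compact support.

That device is borrowed from proofs of the local limit theorem; see Stone (1965) and Breiman (1968, Chapter 10). The local time scale and the limiting process are those of Pickands (1969). Albin (1990) and Albin and Choi (2010) avoid the double sum by counting one exceedance in each cluster, and our expression for Pickands' constant is akin to formulas of Dębicki and Hashorva (2017). The Poisson sample size goes back to Kac (1949), the chaining to Kolmogorov, and the treatment of extremes under finite range dependence to Watson (1954).

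**2. Global deviation of the smoothed estimate.** The window $w$ is bounded, nonnegative and symmetric, has integral one, and vanishes outside $(-A,A)$. We require that

(W1) $\quad w$ is absolutely continuous on $(-A,A)$ and $\int|w'|<\infty$.

Let $w(\pm A)$ denote the limits from inside, and set $\lambda=\int w^2$ and $K_1=(w^2(A)+w^2(-A))/2\lambda$. If $K_1>0$, put $p=1$. If $K_1=0$, put $p=2$ and require that

(W2) $\quad K_2=\int (w')^2/2\lambda<\infty$.

Fix $K>0$ and let $B=F/\bar F$, so that $B'=f/\bar F^2$. The conditions on $F$ and on the bandwidth $b=b_n$ are

(F1) $\quad B''$ exists and is bounded on $[0,K]$, the derivative at $K$ being two-sided;

(F2) $\quad\inf_{0\le x\le K+A}B'(x)>0$;

(B0) $\quad b\to0$ and $nb/(\log n)^3\to\infty$.

These conditions hold throughout the section. The smoothed naive estimate is

$$\bar r_n(x)=\frac1b\int w\Big(\frac{x-y}{b}\Big)\,dR_n(y).$$

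The same formula with $H_n$ in place of $R_n$ defines the estimate $h_n^{(3)}$ of Rice and Rosenblatt, and with $H$ it defines $r_n^*$. Write $m=nb$, $T=K/b$, $\sigma=\sqrt{B'}$, and

$$\xi_n(x)=\frac{\sqrt m}{\sigma(x)}\big(h_n^{(3)}(x)-r_n^*(x)\big),\qquad M_n=\sup_{bA\le x\le K}|\xi_n(x)|.$$

Define $\bar\xi_n$ and $\bar M_n$ from $\bar r_n$ in the same way. The norming constants are

$$C_n=(2\log T)^{1/2},\qquad \beta_n=C_n/\sqrt\lambda,\qquad \alpha_n=\sqrt\lambda\,(C_n^2+\log d_n)/C_n,$$

where $d_n=C_nK_1/\sqrt{2\pi}$ if $p=1$, and $d_n=(K_2/2)^{1/2}/\pi$ if $p=2$.

This differs from the 1981 statement in two respects. First, $\alpha_n$ appears there with $C_n$ for $C_n^2$ when $p=1$, and with $K_2/\pi$ for $d_n$ when $p=2$. The proof below determines the correct values. Second, only $b_n\downarrow0$ and $nb_n\uparrow\infty$ are listed there. However, the error in Theorem 2.2 of that paper is negligible only if $\beta_n\log n/\sqrt m\to0$, which is equivalent to the second part of (B0). Section 3 shows that the theorem is false if this condition is omitted.

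Below, $c$ and $C$ are positive constants not depending on $n$, and $n$ is large. By (F1) and (F2) there is a $K'>K$ such that $f$, $\bar F$ and $\sigma$ are bounded away from zero and infinity on $[0,K']$, and

$$|\sigma(y)-\sigma(x)|\le C|y-x|,\qquad 0\le x\le K,\quad 0\le y\le K'. \tag{2.1}$$

The estimates are well defined when $X_{(n)}>K'$, an event whose probability tends to one. Fix a real $z$ and put $u=(\alpha_n+z/\beta_n)/\sqrt\lambda$. Then $u\sim C_n=O(\sqrt{\log n})$, and

$$Td_ne^{-u^2/2}\to e^{-z},\qquad u^2b\to0,\qquad \frac{u\log n}{\sqrt m}\to0,\qquad \frac{u^3}{\sqrt m}\to0. \tag{2.2}$$

Let $N$ be Poisson with mean $n$ and independent of the lifetimes. The points $X_i/b$, $i\le N$, form a Poisson process. Its intensity on $[0,K'/b]$ is $\varepsilon^{-2}$, where $\varepsilon(s)=(mf(bs))^{-1/2}$. For bounded $\psi$ vanishing outside this interval, put

$$Z(\psi)=\sum_{i\le N}(\varepsilon\psi)(X_i/b)-\int\psi/\varepsilon .$$

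To obtain continuous paths we average the window slightly, and define for $A\le t\le T$

$$\tilde w(s)=m\int_0^{1/m}w(s+h)\,dh,\qquad k_t(s)=\frac{\tilde w(t-s)\,\sigma(bs)}{\sqrt\lambda\,\sigma(bt)},\qquad Y(t)=Z(k_t).$$

Note that $Y(t)$ depends only on the points in $[t-A,\,t+A+1/m]$.

THEOREM 2.1. *We have $\sup_{A\le t\le T}|\xi_n(bt)-\sqrt\lambda\,Y(t)|=o_P(1/u)$, and likewise for $\bar\xi_n$.*

PROOF. For $h\ge1/n$, let $\nu$ be the largest number out of $j$ lifetimes that fall in a subinterval of $[0,K']$ of length $h$. Each such interval lies in one of $O(n)$ fixed subintervals of length at most $2h$. Markov's inequality for the exponential of a binomial variable therefore gives

$$P\{\nu>y\}\le Cn\exp(Cjhe^\theta-\theta y),\qquad\theta>0. \tag{2.3}$$

Taking $\theta=1$, we get $\nu=O_P(jh+\log n)$.

Put $\Lambda_j(y)=n^{-1}\sum_{i\le j}1\{X_i\le y\}/\bar F(X_i)$, $G=\Lambda_N-H$, and $\tilde G(y)=n\int_0^{1/n}G(y+h)\,dh$. From the definitions,

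$$\xi_n(x)-\sqrt\lambda\,Y(x/b)=\frac{\sqrt m}{b\,\sigma(x)}\int w\Big(\frac{x-y}b\Big)\,dD(y),$$

where $D=(H_n-\Lambda_n)+(\Lambda_n-\Lambda_N)+(G-\tilde G)$. By (W1) and integration by parts, the integral is at most $C$ times the oscillation of $D$ on $[x-bA,x+bA]$ in absolute value. We bound the three parts uniformly in $x$.

The jump of $H_n$ at $X_{(i)}\le K'$ is $-\log(1-1/(n-i+1))$. Uniformly in $i$, this is $1+O_P(n^{-1/2})$ times the jump of $\Lambda_n$. The interval holds $O_P(nb)$ lifetimes, so the first part oscillates by $O_P(b/\sqrt n)$. The second part involves $|N-n|=O_P(\sqrt n)$ lifetimes. By (2.3), applied conditionally on $N$, it oscillates by $O_P(b/\sqrt n+(\log n)/n)$. The third part is $O_P((\log n)/n)$, by (2.3) with $j=N$ and $h=1/n$. Thus the supremum in the theorem is $O_P(\sqrt b+\log n/\sqrt m)$, which is $o_P(1/u)$ by (2.2).

Finally, on $[X_{(i)},X_{(i+1)})$ both $R_n$ and $H_n$ lie between $\sum_{l=n-i+1}^n1/l$ and $\sum_{l=n-i}^n1/l$. Hence $|R_n-H_n|\le1/(n\bar F_n)=O_P(1/n)$ on $[0,K']$, and the same bound holds for $\bar\xi_n$. □

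We next record some properties of $k_t$. Let $\rho(h)=\lambda^{-1}\int w(s+h)w(s)\,ds$. Regarding $dw$ as a finite signed measure on the line, we have

$$2\lambda(1-\rho(h))=\int(w(s+h)-w(s))^2ds=\iint(|h|-|y-y'|)_+\,dw(y)\,dw(y').$$

After division by $|h|$, the last integral tends as $h\to0$ to the sum of the squared jumps of $w$, which is $2\lambda K_1$. If $p=2$, the difference quotients of $w$ converge to $w'$ in $L^2$. Also $\rho$ is continuous, and $0\le\rho(h)<1$ for $h\ne0$. Thus in both cases, for any fixed $\ell>0$,

$$1-\rho(h)\sim K_p|h|^p\quad(h\to0),\qquad c|h|^p\le1-\rho(h)\le C|h|^p\quad(|h|\le\ell). \tag{2.4}$$

By (2.1) and (2.4), $k_t$ is within $C(b+m^{-1/2})$ of $w(t-\cdot)/\sqrt\lambda$ in $L^2$. Hence, uniformly in $t$ and $t'$,

$$u^2\int k_tk_{t'}=u^2\rho(t-t')+o(1). \tag{2.5}$$

Averaging over a length $1/m$ has norm at most $1$ from $L^2$ to $L^2$, and at most $\sqrt m$ from $L^2$ to $L^\infty$. So (2.1) and (2.4) also give, for $|t-t'|\le\ell$,

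$$\|k_t-k_{t'}\|_2\le C|t-t'|^{p/2},\qquad\|k_t-k_{t'}\|_\infty\le C\sqrt m\,|t-t'|^{p/2}. \tag{2.6}$$

For complex $\chi$ with $\|\chi\|_\infty=O(\sqrt m)$, the exponential formula reads

$$Ee^{Z(\chi)}=\exp\int\frac{e^{\varepsilon\chi}-1-\varepsilon\chi}{\varepsilon^2}=\exp\Big\{\frac12\int\chi^2+O\Big(m^{-1/2}\int|\chi|^3\Big)\Big\}. \tag{2.7}$$

The last expression is also valid for $-Z$, so what follows applies equally to $-Y$.

Our weight is built from the probability density

$$g(v)=\frac{2(v-\sin v)}{\pi v^3}=\frac1{2\pi}\int\hat g(y)e^{iyv}dy,\qquad \hat g(y)=(1-|y|)_+^2 .$$

It satisfies $g(v)\ge c/(1+v^2)$. Let $I\subset[A,T]$ be a closed interval of fixed length $\ell$, let $q\sim(K_pu^2)^{-1/p}$, and let $[t,t+q]\subset I$. Both $I$ and $t$ may vary with $n$. For $s$ in $S=\{s:t+qs\in I\}$, put

$$V_n=u(Y(t)-u),\qquad W_n(s)=u(Y(t+qs)-Y(t)).$$

Let $W_n^+$ and $W_n^-$ be the maxima of $W_n$ over $[0,1]$ and over $S\cap(-\infty,0]$. With $\phi$ the standard normal density, define a finite measure $Q$ by

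$$dQ=\frac{u}{\phi(u)}\,e^{V_n}g(V_n)\,dP, \tag{2.8}$$

and write $Q[\,\cdot\,]$ for the integral with respect to $Q$.

To describe the limit, let $U$ be a continuous centered Gaussian process with covariance $|s|^p+|s'|^p-|s-s'|^p$. It is $\sqrt2$ times a two-sided Brownian motion if $p=1$, and a random straight line if $p=2$. Let $W^+$ and $W^-$ be the maxima of $W(s)=U(s)-|s|^p$ over $[0,1]$ and $(-\infty,0]$. Let $V$ have density $g$ and be independent of $U$.

THEOREM 2.2. *The total mass of $Q$ tends to one, and the following hold.*

(i) *$Q[\exp(4W_n^+)]\le C$, with $C$ independent of the positions of $I$ and $t$.*

(ii) *$Q\{\min_IY<-u\}\to0$.*

(iii) *If $\min S\to-\infty$, then $(V_n,W_n^+,W_n^-)$ converges in law under $Q$ to $(V,W^+,W^-)$.*

PROOF. Put $Z^*(\psi)=Z(\psi)-u\int k_t\psi$. Fix a real $\theta$, and let $\psi$ be complex with $\|\psi\|_2=O(1)$ and $\|\psi\|_\infty=O(\sqrt m)$. Insert the Fourier integral for $g$ in (2.8), and apply (2.7) to $\chi=(1+iy)uk_t+\psi$. Using (2.5) and $\frac12(1+iy)^2-(1+iy)=-\frac12(1+y^2)$, we obtain

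$$Q\big[e^{i\theta V_n+Z^*(\psi)}\big]=\int\hat g(y-\theta)\exp\Big\{iyu\int k_t\psi+\frac12\int\psi^2+\Delta(y)\Big\}\,u\phi(uy)\,dy. \tag{2.9}$$

Only $|y|\le|\theta|+1$ contributes, and there $|\Delta(y)|\le C(u^3+\|\psi\|_\infty)/\sqrt m+o(1)$ uniformly. The probability density $u\phi(uy)$ concentrates at zero. For $\psi=0$, therefore, (2.9) tends to $\hat g(\theta)$. Thus the mass of $Q$ tends to one, and $V_n\to V$ in law.

Set $\psi_s=u(k_{t+qs}-k_t)$ and $U_n(s)=Z^*(\psi_s)$. By (2.5), uniformly on $S$ and with a nonrandom remainder,

$$W_n(s)=U_n(s)-u^2(1-\rho(qs))+o(1). \tag{2.10}$$

By (2.6) we may take $\theta=0$ and $\psi=\pm a(\psi_s-\psi_{s'})/|s-s'|^{p/2}$ in (2.9), for any fixed $a>0$. The first term in the exponent is then purely imaginary, so

$$Q\big[\exp\{a|U_n(s)-U_n(s')|/|s-s'|^{p/2}\}\big]\le C_a,\qquad s\neq s'\text{ in } S.$$

We apply dyadic chaining to this bound. For nonzero $L\in S$, consider the process $|L|^{-p/2}U_n(Ls)$, $0\le s\le1$. Let $\Gamma$ be its Hölder constant of order $1/4$, and let $2^{-j/2}\eta_j$ be its largest absolute increment between neighboring multiples of $2^{-j}$. Then $Q[e^{a\eta_j}]\le2^jC_a$. An increment over a distance at most $2^{-l}$ is bounded by $2\sum_{j\ge l}2^{-j/2}\eta_j$. Hence $\Gamma\le C\sum_{j\ge0}\mu_j\eta_j$, where the $\mu_j$ are proportional to $2^{-j/4}$ and sum to one. Hölder's inequality gives

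$$Q[e^{a\Gamma}]\le\prod_{j\ge0}(2^jC_{Ca})^{\mu_j}<\infty, \tag{2.11}$$

a bound free of $n$, $L$, $t$ and the position of $I$. Since $U_n(0)=0$, the case $L=1$ and (2.10) prove (i). It also follows that

$$Q\Big[\max_{s\in S,\ |s|\le L}|U_n(s)|\Big]\le CL^{p/2},\qquad L>0. \tag{2.12}$$

By (2.10), $Y(t+qs)=u\rho(qs)+(V_n+U_n(s))/u+o(1)$. Here $\rho\ge0$, $V_n$ is tight, and (2.12) with $L=\ell/q$ gives $Q[\max_S|U_n|]\le Cu$. This proves (ii).

For (iii), take $\psi=i\sum_j\theta_j\psi_{s_j}$ in (2.9), with finitely many fixed real $\theta_j$ and $s_j$. Now $\|\psi\|_\infty=O(u)$, so $\Delta\to0$ uniformly. By (2.4) and (2.5), $u\int k_t\psi$ is bounded and $\int\psi_s\psi_{s'}\to EU(s)U(s')$. Thus (2.9) tends to $\hat g(\theta)E\exp\{i\sum_j\theta_jU(s_j)\}$, and the finite dimensional laws of $(V_n,U_n)$ converge to those of $(V,U)$. Tightness comes from (2.11). By (2.4) and (2.10), $(V_n,W_n)\to(V,W)$ in law in $\mathbb R\times C[-L,1]$ for every $L\ge1$.

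It remains to remove the truncation. If $W_n(s)\ge0$ at some $s\le-L$, then $U_n(s)\ge c|s|^p$ by (2.4) and (2.10). Apply (2.12) and Markov's inequality to each range $2^jL\le|s|\le2^{j+1}L$. The event in question has $Q$-measure at most $C\sum_{j\ge0}(2^jL)^{-p/2}\le CL^{-1/2}$. Outside it, $W_n^-$ equals the maximum over $[-L,0]$, because $W_n(0)=0$. Since $W(s)\to-\infty$ almost surely as $s\to-\infty$, letting $L\to\infty$ proves (iii). □

THEOREM 2.3. *For fixed $\ell>0$, uniformly over intervals $I\subset[A,T]$ of length $\ell$,*

$$T\,P\{\max_I|Y|>u\}\to2\ell e^{-z}.$$

PROOF. It suffices to treat an arbitrary sequence of intervals. Divide $I$ into $J=\lceil\ell(K_pu^2)^{1/p}\rceil$ closed cells of length $q=\ell/J$. Let $E_j$ be the event that the $j$th cell is the first in which $Y$ exceeds $u$, and take $t$ to be the left end of this cell. Then $E_1=\{-W_n^+<V_n\}$, and $E_j=\{-W_n^+<V_n\le-W_n^-\}$ for $j>1$. By (2.8),

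$$\frac{u}{\phi(u)}P(E_j)=Q\Big[\frac{e^{-V_n}}{g(V_n)}1_{E_j}\Big]. \tag{2.13}$$

Since $g(v)\ge c/(1+v^2)$, the integrand is at most $C\exp(2W_n^+)$, which is bounded in $L^2(Q)$ by Theorem 2.2(i). So (2.13) is bounded uniformly in $j$. The integrand is also a function of $(V_n,W_n^+,W_n^-)$ that is almost surely continuous under the limit law. By (iii), whenever $j=j_n\to\infty$, (2.13) converges to

$$E\int e^{-v}1\{-W^+<v\le-W^-\}\,dv=E\big(e^{W^+}-e^{W^-}\big)_+=:\mathcal H_p .$$

By (ii) and the Cauchy–Schwarz inequality, the limit is zero if $E_j$ is intersected with $\{\min_IY<-u\}$. Summing over the disjoint events $E_j$ gives

$$P\{\max_IY>u\}=(\mathcal H_p+o(1))\frac{J\phi(u)}u,\qquad P\{\max_IY>u,\ \min_IY<-u\}=o\Big(\frac{J\phi(u)}u\Big).$$

The first relation holds for $-Y$ as well. Hence $P\{\max_I|Y|>u\}=(2\mathcal H_p+o(1))J\phi(u)/u$.

If $p=2$, then $W(s)=2as-s^2$, where $a$ has density $\pi^{-1/2}e^{-a^2}$. For $a\le0$ we have $W^+=0$. For $a>0$ we have $W^-=0$ and $W^+=a^2-(a-1)_+^2$. Therefore

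$$\mathcal H_2=\pi^{-1/2}\int_0^\infty\big(e^{-(a-1)_+^2}-e^{-a^2}\big)\,da=\pi^{-1/2}.$$

If $p=1$, then $W^-$ is standard exponential and independent of $W^+$, so $\mathcal H_1=\int_0^\infty(e^y-1)P\{W^+\ge y\}\,dy$. Weighting by $e^{W(1)}$ changes the drift of $W$ on $[0,1]$ from $-1$ to $+1$. Stopping the martingale $e^W$ when $W$ reaches $y$ thus gives $e^yP\{W^+\ge y\}=P\{\max_{[0,1]}(U(s)+s)\ge y\}$. Therefore

$$\mathcal H_1=E\max_{[0,1]}(U(s)+s)-E\max_{[0,1]}(U(s)-s)=1,$$

since, by time reversal, the first maximum less $U(1)+1$ has the law of the second.

In both cases $\mathcal H_pJ\phi(u)/u\sim\ell d_ne^{-u^2/2}$, and (2.2) completes the proof. □

We can now prove the theorem of Sethuraman and Singpurwalla.

THEOREM 2.4. *Assume* (F1), (F2), (B0) *and* (W1), *and also* (W2) *if $K_1=0$. Then, for every real $z$, both $P\{\beta_n(M_n-\alpha_n)\le z\}$ and $P\{\beta_n(\bar M_n-\alpha_n)\le z\}$ converge to $\exp(-2e^{-z})$.*

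PROOF. Cut $[A,T]$ into blocks of length $\ell$ alternating with gaps of length $\delta=2A+1$, leaving a remainder shorter than $\ell+\delta$. There are $T/(\ell+\delta)+O(1)$ blocks, and the restrictions of $Y$ to them are independent. By Theorem 2.3, the probability that $|Y|\le u$ on all blocks tends to $\exp\{-2e^{-z}\ell/(\ell+\delta)\}$. By the same theorem, the probability that $|Y|$ exceeds $u$ in a gap or in the remainder is at most $2e^{-z}\delta/(\ell+\delta)+o(1)$. Letting $\ell\to\infty$, we find

$$P\{\beta_n(\sqrt\lambda\max_{[A,T]}|Y|-\alpha_n)\le z\}=P\{\max_{[A,T]}|Y|\le u\}\to\exp(-2e^{-z}).$$

This holds for every $z$. Since $\beta_n=O(u)$, Theorem 2.1 transfers the limit to $M_n$ and $\bar M_n$. □

For inference about $r$ itself, the bias is controlled by the two remaining conditions of the 1981 paper:

(F3) $\quad r$ has a continuous second derivative;

(B1) $\quad nb^5\log b\to0$.

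THEOREM 2.5. *Add* (F3) *and* (B1) *to the hypotheses of Theorem 2.4. Its conclusion then holds with $r$ in place of $r_n^*$. Moreover, the probability that the band*

$$\bar r_n(x)\pm\Big(\frac{\bar r_n(x)}{nb\,\bar F_n(x)}\Big)^{1/2}\Big(\alpha_n+\frac z{\beta_n}\Big)$$

*covers $r(x)$ for all $x\in[bA,K]$ tends to $\exp(-2e^{-z})$. The same holds for the band built from $h_n^{(3)}$.*

PROOF. Taylor's formula and the symmetry of $w$ give $r_n^*-r=O(b^2)$ uniformly on $[bA,K]$. Replacing $r_n^*$ by $r$ thus changes $\beta_nM_n$ and $\beta_n\bar M_n$ by $O(C_n\sqrt m\,b^2)=o(1)$. In particular $\bar r_n-r=O_P(C_n/\sqrt m)$ uniformly. Since $\sigma^2=r/\bar F$ is bounded away from zero, $\bar r_n/\bar F_n=\sigma^2(1+O_P(C_n/\sqrt m))$ uniformly. Using this estimate for $\sigma^2$ changes $\beta_n\bar M_n$ by $O_P(C_n^3/\sqrt m)=o_P(1)$. The argument for $h_n^{(3)}$ is identical. □

**3. The condition on the bandwidth.** At the boundary of (B0), the cubic term of (2.7) survives, as in Cramér's theorem on moderate deviations, and it changes the limit.

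THEOREM 3.1. *Keep the conditions of Theorem 2.4 on $w$ and $F$, and let $nb_n=\tau(\log n)^3$ for large $n$, where $\tau>0$. Then both probabilities in Theorem 2.4 converge to $\exp(-2\kappa e^{-z})$, where*

$$\kappa=\frac1K\int_0^K\cosh\frac{\gamma}{\sqrt{f(x)}}\,dx>1,\qquad\gamma=\frac{\sqrt2\int w^3}{3\lambda^{3/2}\sqrt\tau}.$$

PROOF. We still have $m/\log n\to\infty$ and $u^2/\sqrt m\to0$, so (2.4)–(2.7) are unchanged. Only the last two limits in (2.2) fail.

The first of these was used for the second and third counts in the proof of Theorem 2.1. Both now have $jh=O_P(1)$. Taking $\theta=\frac12\log\log n$ in (2.3) bounds them by $O_P(\log n/\log\log n)$. Since $u\log n/\sqrt m$ is bounded, Theorem 2.1 remains true.

The second was used for $\Delta$ in (2.9). Now $u^3/\sqrt m\to2^{3/2}/\sqrt\tau$, so $\Delta$ is still bounded, and (2.11) and (2.12) remain true. Limits were taken in (2.9) only for $\|\psi\|_2=O(1)$ and $\|\psi\|_\infty=O(u)$. For such $\psi$, one more term in (2.7) gives, uniformly,

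$$\Delta(y)=\frac{(1+iy)^3u^3}6\int\varepsilon k_t^3+O\Big(\frac{u^2}{\sqrt m}+\frac{u^4}m\Big)+o(1)=\frac{(1+iy)^3\gamma}{\sqrt{f(bt)}}+o(1).$$

Hence Theorem 2.2 holds after $Q$ is divided by $\exp\{\gamma/\sqrt{f(bt)}\}$. For $-Y$ the sign of $\gamma$ is reversed. The proof of Theorem 2.3 then yields

$$T\,P\{\max_I|Y|>u\}=2\ell e^{-z}\cosh\big(\gamma/\sqrt{f(bt)}\big)+o(1),$$

uniformly in $I$ and $t\in I$. In the proof of Theorem 2.4, the sum of these probabilities over the blocks is now a Riemann sum with limit $2\kappa e^{-z}\ell/(\ell+\delta)$. The gaps and the remainder contribute at most $C/\ell+o(1)$. Letting $\ell\to\infty$ gives the result. □

## REFERENCES

ALBIN, J. M. P. (1990). On extremal theory for stationary processes. *Ann. Probab.* **18** 92–128.

ALBIN, J. M. P. and CHOI, H. (2010). A new proof of an old result by Pickands. *Electron. Commun. Probab.* **15** 339–345.

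BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

BREIMAN, L. (1968). *Probability.* Addison-Wesley, Reading, Mass.

CHAN, H. P. and LAI, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.* **34** 80–121.

DĘBICKI, K. and HASHORVA, E. (2017). On extremal index of max-stable stationary processes. *Probab. Math. Statist.* **37** 299–317.

DĘBICKI, K., HASHORVA, E. and ROLSKI, T. (2026). Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

GINÉ, E., KOLTCHINSKII, V. and SAKHANENKO, L. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* **130** 167–198.

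GRENANDER, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

KAC, M. (1949). On deviations between theoretical and empirical distributions. *Proc. Nat. Acad. Sci. U.S.A.* **35** 252–257.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df. I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

NARDI, Y., SIEGMUND, D. O. and YAKIR, B. (2008). The distribution of maxima of approximately Gaussian random fields. *Ann. Statist.* **36** 1375–1403.

PICKANDS, J., III (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

RICE, J. and ROSENBLATT, M. (1976). Estimation of the log survivor function and hazard function. *Sankhyā Ser. A* **38** 60–78.

SETHURAMAN, J. and SINGPURWALLA, N. D. (1981). Large sample estimates and uniform confidence bounds for the failure rate function based on a naive estimator. *Ann. Statist.* **9** 628–632.

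SIEGMUND, D. and YAKIR, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

STONE, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.

WATSON, G. S. (1954). Extreme values in samples from $m$-dependent stationary stochastic processes. *Ann. Math. Statist.* **25** 798–800.
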